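# Certified Maximum Likelihood Localization From Positive Noisy Ranges, With High Probability, in Any Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the range-based least squares (R-LS) estimate of a source location, which is the maximum likelihood estimate under white Gaussian noise. Beck, Stoica, and Li asked whether this nonconvex problem can be solved globally and efficiently. We answer the question for data generated by the measurement model. Fix $\delta>0$. For every dimension, array of $m$ sensors, source position, and noise variance $\sigma^2$, the following holds outside an event of probability $\delta$ whenever the measured ranges are positive. The value of the semidefinite relaxation is within $O(\sigma^2)$ of the optimum, and R-LS is equivalent to a problem that is nonconvex in only $O(1)$ directions. A procedure that knows $\sigma$ then finds and certifies the global optimum, to accuracy $\omega\sigma^2$, by solving $m^{O(1)}\log(1/\omega)$ convex programs. All implied constants, including the exponent, depend on $\delta$ alone. If $\sigma$ is below a $\delta$-dependent fraction of the smallest true range, two convex programs give the exact solution.**

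***Index Terms*—Exact penalty, global optimization, least squares, maximum likelihood, nonconvex, range measurements, semidefinite relaxation, source localization.**

## I. Introduction

Locating a source from its measured distances to known sensors is a basic task in navigation, wireless networks, and acoustics. The same problem, in a dimension $n$ that need not be small, arises when one point is placed in multidimensional scaling [13]. Under white Gaussian noise the maximum likelihood estimate minimizes the nonconvex range-based least squares (R-LS) criterion.

Beck, Stoica, and Li [1] showed that the squared-range counterpart of this criterion can be minimized globally, as a generalized trust region subproblem [3]. They also found that the semidefinite relaxation (SDR) of R-LS proposed in [2] was tight in only 26% to 56% of their simulations, and that it gave the most accurate estimates when it was tight. They left open whether R-LS itself can be solved exactly and efficiently.

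Later work has addressed parts of this question. The iterative methods of [4], [5] have guarantees of convergence to stationary points. The relaxations of [6] are empirically tighter than the SDR. Pun and So [7], [8] proved local and global strong convexity under conditions that tie the noise to the geometry. Zeng *et al.* [9] gave estimators with the asymptotic accuracy of R-LS as $m\to\infty$, under assumptions on the deployment. The exact solver of [10] and the certificates of [11] concern squared ranges. Subdivision reaches high accuracy for related problems in fixed dimension [12], but its cost is exponential in $n$. We know of no efficient global guarantee for R-LS that leaves the dimension, the conditioning of the array, and the noise level unrestricted.

In Section II we describe a procedure that returns an estimate together with a lower bound on the R-LS value, and we state the main theorem. For each fixed failure probability $\delta$, the procedure needs only polynomially many convex programs, whatever the dimension, the array, the source, and the noise level. The reason is structural: after an exact penalty is added to the SDR, the number of nonconvex directions is bounded in terms of $\delta$ alone. This parallels [1, Theorem 3.1], where a matrix with at most one negative eigenvalue makes the squared range-difference problem tractable.

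The theorem has the following restrictions.

- The probability is over Gaussian noise of known variance. Nothing is claimed about the running time on arbitrary data.
- As in [1], the measured ranges are assumed positive. The theorem says nothing when $\sigma$ is so large that this has probability below $\delta$.
- The degree of the polynomial depends on $\delta$, and our constants are large.
- We count convex programs and treat each of them, and one symmetric eigenvalue problem, as solved exactly.

Section III contains the proof. The SDR locates the source in $\mathbb R^{n+1}$, and it fails when its solution has positive height above $\mathbb R^n$. The true source has height zero, and noise in each poorly resolved direction lowers the estimated height. Failure of the SDR is therefore incompatible with having many such directions. The difficulty is to prove this without errors that grow with $n$ and without a small-noise expansion. We do so by comparing the SDR solution with a ridge estimate at every dyadic length scale.

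Several tools are classical: exact concave penalties [14], subdivision over a few concave directions [15], and the two-point rounding used in proofs of the S-lemma [16]. Lemma 3.1 is a quantitative form of generic quadratic growth [17]. It is proved with Minty's parametrization [18] and plays the role of the isolation lemmas of smoothed analysis [19].

*Notation:* The norm $\|\cdot\|$ is Euclidean, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. The entrywise product is $\circ$, and $\Phi$ is the standard normal distribution function. Points and directions in $\mathbb R^{n+1}$ are written $y=(x,\alpha)$ and $h=(h_x,h_\alpha)$. The *Schur complement* of a positive definite matrix $M$ of order $n+1$ is the matrix $S$ defined by $x^TSx=\min_\alpha (x,\alpha)^TM(x,\alpha)$. Eigenvalues are ordered increasingly.

## II. An Exact Penalty Approach to the R-LS Problem

Let $a_1,\dots,a_m\in\mathbb R^n$, $n\ge2$, be the sensors and let $x_S$ be the source. The measurements are

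$$r_i=t_i+\varepsilon_i,\qquad t_i=\|x_S-a_i\|,\tag{1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables. The problem is

$$(\text{R-LS}):\qquad f^*=\min_x f(x),\qquad f(x)=\sum_{i=1}^m(r_i-\|x-a_i\|)^2.\tag{2}$$

As in [1], we assume that the matrix $A$ with rows $A_i=(-2a_i^T,1)$ has full column rank. Otherwise the sensors lie in a hyperplane, every point of $\mathbb R^{n+1}$ has the same ranges as some point of $\mathbb R^n$, and the relaxation below already solves (2). Throughout this section all $r_i$ are positive.

### A. The Relaxation

For $y=(x,\alpha)$ put

$$q(y)=\alpha-\|x\|^2,\qquad d_i(y)^2=A_iy+\|a_i\|^2=\|x-a_i\|^2+q(y).\tag{3}$$

Let $\Omega$ be the polyhedron on which the right-hand sides defining $d_i^2$ are all nonnegative, and let $K=\{y:q(y)\ge0\}\subset\Omega$. For $y\in K$, $d_i(y)$ is the distance from $(a_i,0)$ to the point $p(y)=(x,\sqrt{q(y)})$, and $\|p(y)\|^2=\alpha$.

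The function $F(y)=\sum_i(r_i-d_i(y))^2$ is strictly convex on $\Omega$ and equals $f(x)$ when $q(y)=0$. If all $d_i(y)>0$, direct calculation gives, for $y'\in\Omega$,

$$F(y')-F(y)-\nabla F(y)^T(y'-y)=\sum_i\frac{r_i}{d_i(y)}\big(d_i(y')-d_i(y)\big)^2,\tag{4}$$

$$h^T\nabla^2F(y)h=\sum_i\frac{r_i(A_ih)^2}{2d_i(y)^3}.\tag{5}$$

Eliminating the rank-one matrix of [1, Lemma 2.1] turns the SDR of [2] into $\min_KF$. We denote its solution by $y^\circ=(x^\circ,\alpha^\circ)$ and its value by $v^\circ$, and we put $d_i^\circ=d_i(y^\circ)$. If $q(y^\circ)=0$, then $x^\circ$ is the unique R-LS solution. To treat the other case we penalize the height:

$$G_\tau(y)=F(y)+\tau q(y),\qquad\tau\ge0.$$

*Lemma 2.1:* Every minimizer $y$ of $G_\tau$ over $K$ satisfies $d_i(y)\ge r_i/(2m)$ for all $i$.

*Proof:* With $q=q(y)$ held fixed, $x$ minimizes

$$\varphi(x)=\sum_i\|x-a_i\|^2-2\sum_ir_i(\|x-a_i\|^2+q)^{1/2}.$$

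If some $d_i(y)=0$, then $\varphi(x+u)+\varphi(x-u)-2\varphi(x)\le2m\|u\|^2-4r_i\|u\|<0$ for small $u\neq0$, which is impossible. Hence $\varphi$ is smooth at $x$ and its Laplacian is nonnegative there. This gives $(n-1)\sum_ir_i/d_i(y)\le mn$. ■

### B. The Penalized Problem

Suppose that $q(y^\circ)>0$. Then $\nabla F(y^\circ)=0$, and (4) yields

$$F(y)-v^\circ=\sum_i\frac{r_i}{d_i^\circ}\big(d_i(y)-d_i^\circ\big)^2,\qquad y\in\Omega.\tag{6}$$

Given $\Gamma>0$, define $E=\{y\in K:F(y)\le v^\circ+\Gamma\}$ and

$$D_i=d_i^\circ+\sqrt{\Gamma d_i^\circ/r_i},\qquad M=\sum_i\frac{r_i}{4D_i^3}A_i^TA_i.\tag{7}$$

By (6), every $y\in\Omega$ with $F(y)\le v^\circ+\Gamma$ satisfies

$$d_i(y)\le D_i,\qquad (y-y^\circ)^TM(y-y^\circ)\le\Gamma.\tag{8}$$

By (5), $F(y)-y^TMy$ is convex on $E$. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of the Schur complement $S$ of $M$.

Choose $h$ with $\|h_x\|=1$ and $h^TMh=\nu_1$. For $y\in K$, the line $y+sh$ meets the surface $q=0$ at two points, which may coincide. Let $R(y)$ be the $x$-part of the one with the smaller value of $F$.

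*Lemma 2.2:* If $y\in K$ and all $d_i(y)>0$, then

$$f(R(y))\le F(y)+4\nu_1q(y)\max_i\big(D_i/d_i(y)\big)^3.\tag{9}$$

*Proof:* The case $q(y)=0$ is clear. Otherwise the two roots $s$ of $q(y+sh)=0$ have product $-q(y)$. The distribution on these roots with mean zero therefore has variance $q(y)$. Average (4) over it, with $y'=y+sh$, and use $|d_i(y')-d_i(y)|\le|sA_ih|/d_i(y)$. The mean of $F(y')$ is then at most $F(y)+q(y)\sum_ir_i(A_ih)^2/d_i(y)^3$. ■

For $\tau>0$, let $k_\tau$ be the number of eigenvalues $\nu_j$ below $\tau$. Let $Q$ be the $k_\tau\times n$ matrix whose rows are the corresponding orthonormal eigenvectors multiplied by $\sqrt\tau$. Then $S+Q^TQ\succeq\tau I$, so $G_\tau(y)+\|Qx\|^2$ is convex on $E$. In this sense $G_\tau$ is nonconvex in at most $k_\tau$ directions. For each $\theta\in\mathbb R^{k_\tau}$,

$$V(\theta)=\min_{y\in E}\big\{G_\tau(y)+\|Q(x-x^\circ)-\theta\|^2\big\}\tag{10}$$

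is the value of an explicit convex program in $n+1$ variables.

### C. The Solution Procedure

The inputs, besides the data, are $\Gamma$ and a tolerance $\omega\sigma^2$.

**Procedure Search($\tau$):**

a) Start with the cube of side $2\sqrt{\tau\Gamma/\nu_1}$ centered at the origin of $\mathbb R^{k_\tau}$.

b) In round $l=0,1,\dots$, the current cubes have squared half-diagonal $b_l=4^{-l}k_\tau\tau\Gamma/\nu_1$. Evaluate $V$ at their centers. Let $V_l$ be the least value, let $y_l$ solve the corresponding program (10), and put $L_l=\min\{v^\circ+\Gamma,\;V_l-b_l\}$.

c) If $f(R(y_l))\le L_l+\omega\sigma^2$, output $R(y_l)$ and $L_l$.

d) Otherwise discard the cubes whose centers have $V>V_l+b_l$, and divide the others into cubes of half the side. If $k_\tau=0$, the search ends after round $0$.

**Procedure R-LS:**

a) Solve the SDR. If $q(y^\circ)=0$, output $x^\circ$ and $v^\circ$.

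b) Otherwise run Search($2^j\nu_1$), $j=0,1,\dots$, in turns, until one of them produces an output. Turn $1,2,3,\dots$ consists of one convex program and goes to the search for which $2^j$ is the largest power of two dividing the turn number. Cubes are generated as their turns come.

*Lemma 2.3:* Let $g=\min_EG_\tau$. In every round, $V_l\le g+b_l$ and $L_l\le f^*$. Thus any output is certified to be within $\omega\sigma^2$ of optimal.

*Proof:* Let $y$ attain $g$, and put $\bar\theta=Q(x-x^\circ)$. Then

$$g\le V(\theta)\le g+\|\theta-\bar\theta\|^2.\tag{11}$$

By (8), $\|\bar\theta\|^2\le\tau\Gamma/\nu_1$, so the first cube contains $\bar\theta$. A cube containing $\bar\theta$ has $V\le g+b_l\le V_l+b_l$ at its center and is never discarded. Hence $V_l\le g+b_l$. Finally, either $f^*>v^\circ+\Gamma$, or $E$ contains a lifted R-LS solution and $g\le f^*$. ■

*Theorem 2.1:* For every $\delta\in(0,1)$ there are constants $\Gamma_\delta,k_\delta,C_\delta,\rho_\delta$, depending only on $\delta$, with the following property. Take any $n\ge2$, any array for which $A$ has full column rank, any $x_S$, and any $\sigma>0$, and set $\Gamma=\Gamma_\delta\sigma^2$. Under model (1) there is an event of probability at least $1-\delta$ on which, if all $r_i$ are positive, the following hold.

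i) The R-LS solution $x^*$ is unique, and $f^*\le v^\circ+\Gamma_\delta\sigma^2$.

ii) Either $q(y^\circ)=0$, or there is a $\tau=2^j\nu_1$ with $2^j\le m^{C_\delta}$ and $k_\tau\le k_\delta$ for which $(x^*,\|x^*\|^2)$ is the only minimizer of $G_\tau$ over $E$.

iii) For every $\omega\in(0,1/2)$, Procedure R-LS stops after at most $m^{C_\delta}\log(1/\omega)$ convex programs. Its output $\tilde x$ satisfies $f(\tilde x)\le f^*+\omega\sigma^2$ and
$$\sum_i\big(\|\tilde x-a_i\|-\|x^*-a_i\|\big)^2\le C_\delta m\omega\sigma^2.$$

iv) If $\min_it_i\ge\rho_\delta\sigma$, the procedure stops after at most two convex programs and outputs $x^*$.

*Example 1:* The theorem depends on the data being centered at the ranges of an actual source. Place $2n$ sensors at the points $\pm e_j$ and let all measurements equal $r>1$. Then $y^\circ=(0,r^2-1)$ and $v^\circ=0<f^*$. Adding arbitrarily small noise to these data leaves the gap bounded away from zero, so the analogue of (i) fails. Moreover, by symmetry $S$ is a multiple of the identity, so $k_\tau=n$ for every $\tau>\nu_1$. ■

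## III. Analysis Under the Measurement Model

The procedure is invariant under translation and scaling. We therefore take $x_S=0$ and $\sigma=1$, and number the sensors so that $t_1=\min_it_i$.

If the event that all $r_i$ are positive has probability at most $\delta$, there is nothing to prove. Otherwise $\prod_i(1-\Phi(-t_i))>\delta$, and hence

$$\sum_i\Phi(-t_i)\le\log(1/\delta),\qquad\#\{i:t_i\le T\}\le\frac{\log(1/\delta)}{\Phi(-T)}.\tag{12}$$

We assume (12) from now on.

### A. Quadratic Growth

Write $d(y)$ for the vector of the $d_i(y)$.

*Lemma 3.1:* Fix $\tau\ge0$ and $0<\kappa\le1/2$. With probability at least $1-2\kappa m$, there is a point $y^*\in K$ such that

$$G_\tau(y)-G_\tau(y^*)\ge\kappa\|d(y)-d(y^*)\|^2,\qquad y\in K.\tag{13}$$

*Proof:* Let $Z$ be the set of noise vectors for which such a point exists. It is closed, because minimizers of $G_\tau$ stay bounded when $\varepsilon$ does. Put $e(y)=d(y)-t$. For $u\in\mathbb R^m$, choose a minimizer $y_u$ over $K$ of

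$$\Psi_u(y)=(1-\kappa)\|e(y)\|^2-2u^Te(y)+\tau q(y),$$

and put $\Theta(u)=u+\kappa e(y_u)$. When $\varepsilon=\Theta(u)$, the function $G_\tau$ differs by a constant from $\Psi_u(y)+\kappa\|e(y)-e(y_u)\|^2$. Thus $\Theta(u)\in Z$.

Comparing the minimizers for $u$ and $u'$ gives $(u-u')^T(e(y_u)-e(y_{u'}))\ge0$. Hence $\|\Theta(u)-\Theta(u')\|\ge\|u-u'\|$, and $\Theta$ does not decrease outer Lebesgue measure.

Also $\Psi_u(y_u)\le\Psi_u(0)=0$ gives $\|e(y_u)\|\le2\|u\|/(1-\kappa)$. So $\|\Theta(u)\|\le a\|u\|$ with $a=(1+\kappa)/(1-\kappa)$. It follows that $Z$ fills at least a fraction $a^{-m}\ge1-2\kappa m$ of every centered ball. The Gaussian law is a mixture of uniform laws on such balls. ■

### B. A Comparison Point

In this subsection $C$ denotes absolute constants. Let $\Lambda$ be large and let $\rho\ge\Lambda^3$. Split the sensors into $N=\{i:t_i<\rho\}$ and its complement $I$. Define

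$$T_i=\max\{t_i,\rho\},\qquad\eta_i(h)=\frac{A_ih}{2T_i},\qquad\|h\|_\lambda^2=\|\eta_I(h)\|^2+\lambda\|h_x\|^2,$$

where the subscript $I$ restricts a vector or a sum to $I$.

For a subspace $W\subset\mathbb R^{n+1}$ and $\lambda\ge0$, let $\Pi(W,\lambda)$ be the orthogonal projector of $\mathbb R^I\times\mathbb R^n$ onto $\{(\eta_I(h),\sqrt\lambda h_x):h\in W\}$. Let $H(W,\lambda)$ be its leading $I\times I$ block. We use two elementary facts.

- We have $z^TH(W,\lambda)z=\max_{h\in W}\{2z^T\eta_I(h)-\|h\|_\lambda^2\}$. So $H(W,\lambda)$ has eigenvalues in $[0,1]$, it decreases with $\lambda$, and $|z^T\eta_I(h)|\le(z^TH(W,\lambda)z)^{1/2}\|h\|_\lambda$ for $h\in W$.
- If $W\subset W'$, then $H(W',\lambda)-H(W,\lambda)$ is positive semidefinite, with trace at most $\dim W'-\dim W$.

The relevant subspaces are

$$W_0=\{(x,0):a_i^Tx=0\text{ for }i\in N\},\qquad W_1=\mathbb R^n\times\{0\},\qquad W_2=\mathbb R^{n+1}.$$

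Let $\hat y=(\hat x,0)$ minimize $\|\varepsilon_I-\eta_I(y)\|^2+\lambda\|x\|^2$ over $W_0$. Here $\lambda\ge0$ is the least number for which $\mathbb E\|\hat x\|^2\le\Lambda^2\rho^2$, so equality holds if $\lambda>0$. The point $\hat y$ serves only in the analysis.

Let $U$ have the unit rows $u_i^T=-a_i^T/t_i$, $i\in I$. Then $\hat x=BU^T\varepsilon_I$ for a symmetric matrix $B$, and

$$\ell:=\eta_I(\hat y)=H\varepsilon_I,\qquad H=H(W_0,\lambda)=UBU^T.$$

Since $0\le H_{ii}=u_i^TBu_i\le\|Bu_i\|$, we obtain the dimension-free bound

$$\sum_IH_{ii}^2\le\mathbb E\|\hat x\|^2\le\Lambda^2\rho^2.\tag{14}$$

Note that $\ell_i$ has variance $(H^2)_{ii}\le H_{ii}$. Also $\hat d_i:=d_i(\hat y)$ equals $t_i$ for $i\in N$, while $\hat d_i^2=t_i^2+2t_i\ell_i$ for $i\in I$.

On the event $\mathcal A=\{\max_I|\ell_i|\le\rho/4\}$ we have $\hat y\in\Omega$ and $t_i^2/2\le\hat d_i^2\le3t_i^2/2$. Put $\psi_i(y)=t_i(1-r_i/d_i(y))$ for $i\in I$, so that $\nabla F_I(y)^Th=2\psi(y)^T\eta_I(h)$. On $\mathcal A$, Taylor's formula gives

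$$\psi(\hat y)=\ell-\varepsilon_I+\zeta,\qquad\zeta_i=\frac{\varepsilon_i\ell_i-\tfrac32\ell_i^2}{t_i}+O\!\left(\frac{|\ell_i|^3+|\varepsilon_i|\ell_i^2}{t_i^2}\right).\tag{15}$$

By (14), the vector of $O(\cdot)$ terms has second moment at most $C\Lambda^2/\rho^2$. The vector of leading terms has mean $\bar\zeta$ with $\|\bar\zeta\|\le\Lambda$, since $|H_{ii}-\frac32(H^2)_{ii}|\le H_{ii}$.

Its covariance is at most $C\rho^{-2}\operatorname{diag}(H_{ii})$. Indeed, by Wick's formula, $\varepsilon_I\circ\ell$ and $\ell\circ\ell$ have covariances $\operatorname{diag}((H^2)_{ii})+H\circ H$ and $2H^2\circ H^2$. By the Schur product theorem, $X\circ X\preceq\operatorname{diag}(X_{ii})$ for every symmetric $X$ with eigenvalues in $[0,1]$.

Consequently, for every fixed symmetric $P$ with eigenvalues in $[0,1]$,

$$\mathbb E\big[1_{\mathcal A}\,\zeta^TP\zeta\big]\le C\Big(\Lambda^2+\rho^{-2}\sum_IP_{ii}H_{ii}\Big).\tag{16}$$

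*Lemma 3.2:* There is an absolute constant $C_0\ge2$ with the following property. Let $\Lambda\ge C_0$ and $\rho\ge\Lambda^3$, and put $\lambda'=\lambda+(|N|+1)/(\Lambda\rho)^2$. With probability at least $1-C_0/\Lambda$:

a) $\mathcal A$ holds, $\|\hat x\|\le\Lambda^2\rho$, and $\sum_N\varepsilon_i^2\le\Lambda|N|$.

b) For every $h$,
$$\sum_{i\in I:\,r_i\ge t_i/2}\eta_i(h)^2\ge\tfrac12\big(\|\eta_I(h)\|^2-\lambda'\|h_x\|^2\big).$$

c) If all $r_i>0$, then every $y\in K$ with $\alpha\le64\rho^2$ satisfies
$$F_I(y)\ge F_I(\hat y)+\lambda\rho^2-C_0\Lambda^3(|N|+1).$$

*Proof:* Part (a) follows from Markov's inequality and $\mathbb E\sum_I\ell_i^4\le3\Lambda^2\rho^2$.

For (b), let $H'=H(W_2,\lambda')$, and split its diagonal into three parts along $W_0\subset W_1\subset W_2$.

- The entries of $H(W_0,\lambda')$ are at most $H_{ii}$.
- The increments from $W_0$ to $W_1$ sum to at most $|N|$. Each lies in $[0,1/\lambda']$, because $H(W_1,\lambda')_{ii}=u_i^T(U^TU+\lambda'I)^{-1}u_i$.
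- The increments from $W_1$ to $W_2$ sum to at most $1$.

Each part has Euclidean norm at most $\Lambda\rho$, so $\sum_I(H'_{ii})^2\le9\Lambda^2\rho^2$.

Let $\pi_i$ be the $i$th column of $\Pi(W_2,\lambda')$, and let $\chi_i$ indicate the event $\varepsilon_i<-t_i/2$. The $\chi_i$ are independent, with $\mathbb E\chi_i\le e^{-\rho^2/8}$. Also $\|\pi_i\|^2=H'_{ii}$, and $\sum_I\pi_i\pi_i^T$ has norm at most $1$. Therefore

$$\mathbb E\Big\|\sum_I(\chi_i-\mathbb E\chi_i)\pi_i\pi_i^T\Big\|_F^2\le9\Lambda^2\rho^2e^{-\rho^2/8}.$$

Outside an event of probability $C/\Lambda$, the matrix $\sum_I\chi_i\pi_i\pi_i^T$ thus has norm at most $1/2$. Applied to $(\eta_I(h),\sqrt{\lambda'}h_x)$, this gives $\sum_I\chi_i\eta_i(h)^2\le\frac12\|h\|_{\lambda'}^2$, which is (b).

For (c), put $h=y-\hat y$. For $i\in I$ we have $d_i(y)\le9t_i$ and $\hat d_i\le2t_i$, so $|d_i(y)-\hat d_i|\ge2|\eta_i(h)|/11$. Identity (4) for $F_I$ and part (b) give, with $\gamma=1/242$,

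$$F_I(y)-F_I(\hat y)\ge2\psi(\hat y)^T\eta_I(h)+\gamma\big(\|\eta_I(h)\|^2-\lambda'\|h_x\|^2\big).$$

Write $\Pi_j=\Pi(W_j,\lambda)$. Since $(\ell,\sqrt\lambda\hat x)=\Pi_0(\varepsilon_I,0)$,

$$(\ell-\varepsilon_I)^T\eta_I(h)+\lambda\hat x^Th_x\ge-\|(\Pi_2-\Pi_0)(\varepsilon_I,0)\|\,\|h\|_\lambda.$$

The first norm on the right has second moment at most $|N|+1$. For $P=H(W_2,\lambda)$ we have $\sum_IP_{ii}H_{ii}\le\Lambda^2\rho^2+|N|+1$, so (16) controls $\zeta^T\eta_I(h)$. Outside an event of probability $C/\Lambda$ we obtain, for all $h$,

$$\psi(\hat y)^T\eta_I(h)\ge-\lambda\hat x^Th_x-\beta\|h\|_\lambda,\qquad\beta^2=C\Lambda^3(|N|+1).$$

Now use $2\beta\|h\|_\lambda\le\gamma\|h\|_\lambda^2+\beta^2/\gamma$ and $\|h_x\|\le2\Lambda^2\rho$. This gives

$$F_I(y)-F_I(\hat y)\ge-2\lambda\hat x^Th_x-2\gamma\lambda\|h_x\|^2-C\Lambda^3(|N|+1),$$

which proves (c) if $\lambda=0$.

Suppose that $\lambda>0$. A centered Gaussian vector $\xi$ satisfies $\mathbb Ee^{-s\|\xi\|^2}\le(1+2s\mathbb E\|\xi\|^2)^{-1/2}$, and hence $\Pr(\|\xi\|^2\le a^2\mathbb E\|\xi\|^2)\le\sqrt e\,a$. So $\|\hat x\|\ge16\rho\ge2\|x\|$ outside an event of probability $27/\Lambda$. Then $-2\hat x^Th_x\ge\|\hat x\|^2$ and $\|h_x\|\le\frac32\|\hat x\|$. The two terms containing $\lambda$ therefore sum to at least $\lambda\rho^2$. ■

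### C. The Gap of the Relaxation

From here on, $C$ and $c$ denote positive constants that depend only on $\delta$. Since $m\ge3$, they can be absorbed into powers $m^{\pm C}$. The abbreviation *w.h.p.* means outside an event of probability at most $\delta$. It is used a fixed number of times, so the theorem follows on replacing $\delta$ by a fixed fraction of itself.

The theorem is immediate when $q(y^\circ)=0$. All conclusions below concern outcomes for which every $r_i>0$ and $q(y^\circ)>0$. Fix

$$\Lambda=5C_0/\delta,\qquad\rho=\max\{\Lambda^3,t_1\},$$

and let $N,I,\eta,\lambda,\hat y$ refer to these values. Either $N$ is empty or $\rho=\Lambda^3$. Thus (12) gives $|N|\le N_\delta:=\log(1/\delta)/\Phi(-\Lambda^3)$. We set $\Gamma=2C_0\Lambda^3(N_\delta+1)$.

*Lemma 3.3:* W.h.p., the conclusions of Lemma 3.2 hold and

$$\alpha^\circ\le64\rho^2,\qquad F(\hat y)\le v^\circ+\Gamma,\qquad\lambda\rho^2\le\Gamma,\qquad f^*\le v^\circ+\Gamma.\tag{17}$$

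*Proof:* Apply Lemma 3.2 with $\Lambda_j=2^{j/3}\Lambda$ and $\rho_j=2^j\rho$ for all $j\ge0$, and mark the resulting objects by $j$. The failure probabilities sum to less than $\delta$. Let $j$ be the least index with $\alpha^\circ\le64\rho_j^2$. Part (c) at $y^\circ$ gives

$$\sum_{N_j}(r_i-d_i^\circ)^2+\lambda_j\rho_j^2+\big(F(\hat y_j)-v^\circ\big)\le\sum_{N_j}\varepsilon_i^2+C_0\Lambda_j^3(|N_j|+1).\tag{18}$$

By (6), all three terms on the left are nonnegative.

Suppose that $j\ge1$. Then $1\in N_j$ and $\|p(y^\circ)\|>4\rho_j$. For $i\in N_j$ this gives $d_i^\circ-t_i\ge2\rho_j$, so $(r_i-d_i^\circ)^2\ge2\rho_j^2-\varepsilon_i^2$. Now (18) implies $\rho_j^2\le\Lambda_j+C_0\Lambda_j^3$, contrary to $\rho_j\ge\Lambda_j^3$.

Hence $j=0$, and (18) gives the first three assertions. Since $q(\hat y)\le0<q(y^\circ)$, the segment from $y^\circ$ to $\hat y$ contains a point with $q=0$. Convexity of $F$ gives the last assertion. ■

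### D. The Number of Nonconvex Directions

We first compare $M$ with the deterministic matrix $J$ defined by $h^TJh=\|\eta(h)\|^2$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of the Schur complement of $J$. W.h.p.,

$$cT_i/m\le r_i\le CT_i\ \text{ for all }i,\qquad r_i\ge cT_i\ \text{ for }i\in N\cup\{1\}.\tag{19}$$

The upper bound follows from (12) and $\Phi(-aT)\le e^{-(a^2-1)/2}\Phi(-T)$, valid for $a,T\ge1$. The lower bounds follow by a union bound from $\Pr(0<r_i<aT_i)\le\Lambda^3a$, valid for $a\le1/2$. To see the latter, note that $T_i=\Lambda^3$ for $i\in N$, while for $i\in I$ the density of $r_i$ on this interval is at most $e^{-t_i^2/8}/\sqrt{2\pi}$.

By (17), $d_i^\circ\le9T_i$. Hence $D_i\le CT_i$ whenever $r_i\ge cT_i$. In particular $D_1\le C\rho$, so $\|p(y)\|\le C\rho$ on $E$. With $\hat E=E\cup\{\hat y\}$, it follows that

$$\|x\|\le C\rho,\qquad d_i(y)\le CT_i\qquad(y\in\hat E).\tag{20}$$

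In $M$, keep only the sensors in $N$ and those in $I$ with $r_i\ge t_i/2$. Lemma 3.2(b) and $\lambda'\le C\rho^{-2}$ then give

$$\|\eta(h)\|^2\le Ch^TMh+C\rho^{-2}\|h_x\|^2.$$

Combining this with (8) and (20), and also passing to Schur complements, we get

$$\|\eta(y-y')\|\le C\quad(y,y'\in\hat E),\qquad\mu_j\le C\nu_j+C\rho^{-2}.\tag{21}$$

For all sensors, (19) and Lemma 2.1 show that $r_i/T_i$ and $D_i/T_i$ lie between $m^{-C}$ and $m^C$. Thus $m^{-C}\mu_1\le\nu_1\le m^C\mu_1$, and Lemma 2.2 becomes

$$f(R(y))\le F(y)+m^C\nu_1q(y)\quad\text{if }y\in K\text{ and all }d_i(y)\ge\frac{r_i}{4m}.\tag{22}$$

Finally, let $N'=\{i:t_i<\rho'\}$, where $\rho'\ge\Lambda^3$ is a sufficiently large constant. Then $N\subset N'$, and $|N'|\le C$ by (12). For $i\notin N'$ and $y\in\hat E$, (21) gives $d_i(y)^2\ge t_i^2/2-Ct_i\ge t_i^2/4$. Hence

$$t_i/2\le d_i(y)\le Ct_i,\qquad r_i\le Ct_i\qquad(i\notin N',\ y\in\hat E).\tag{23}$$

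If $N'$ is not empty, then $\rho\le C$. In that case $\|x\|$, and $d_i(y)$ and $r_i$ for $i\in N'$, are all at most $C$ on $\hat E$.

The next lemma says that noise in the $k$ least resolved directions keeps all of $\hat E$ away from the source and from the nearby sensors. The constants $C$ and $c$ in the next two proofs do not depend on $k$.

*Lemma 3.4:* Let $k\le n$ be an integer larger than a suitable constant depending on $\delta$. W.h.p.,

$$\mu_k\|x-a\|^2\ge k/4\quad\text{for all }y\in\hat E\text{ and }a\in\{0\}\cup\{a_i:i\in N'\}.\tag{24}$$

*Proof:* Let $v_j$ be orthonormal eigenvectors belonging to the $\mu_j$. Extend each to $h_j=(v_j,\alpha_j)$ with $Jh_j=\mu_j(v_j,0)$. The vectors $z_j=\eta(h_j)/\sqrt{\mu_j}$ are orthonormal, and

$$z_j^T\eta(h)=\sqrt{\mu_j}\,v_j^Th_x\quad\text{for all }h.\tag{25}$$

Let $P$ be the orthogonal projector onto the vectors in $\operatorname{span}\{z_1,\dots,z_k\}$ that vanish on $N'$. Its rank lies between $k-|N'|\ge3k/4$ and $k$. By (25), $\|P\eta(h)\|^2\le\mu_k\|h_x\|^2$.

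Every vector in the range of $P$ has the form $\eta(h)$ and vanishes on $N'$. Therefore $\nabla F(y^\circ)=0$ implies $P\psi(y^\circ)=0$. For $i\notin N'$, (23) gives $|\psi_i(\hat y)-\psi_i(y^\circ)|\le C|\eta_i(\hat y-y^\circ)|$. Hence $\|P\psi(\hat y)\|\le C$ by (21).

By (14), $\sum_IP_{ii}H_{ii}\le\Lambda\rho\sqrt k$. So (16) shows that $\|P\zeta\|\le Ck^{1/4}$ w.h.p. Now (15) and (21) yield

$$\|P(\eta(y)-\varepsilon)\|\le Ck^{1/4},\qquad y\in\hat E.$$

For fixed $a$, the variable $\|P(\varepsilon-\eta((a,0)))\|^2$ is noncentral chi-square with at least $3k/4$ degrees of freedom. By Chebyshev's inequality it is below $k/2$ with probability at most $48/k$. There are at most $C$ points $a$. For large $k$ we therefore have, w.h.p.,

$$\sqrt{\mu_k}\,\|x-a\|\ge\sqrt{k/2}-Ck^{1/4}\ge\sqrt k/2.\qquad■$$

Taking $y=y^\circ$ and $a=0$ in (24) gives $\mu_k\ge k/(256\rho^2)$. For large $k$, (21) then implies

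$$\nu_k\ge c_1\mu_k,\tag{26}$$

where $c_1>0$ depends only on $\delta$. If $k>n$, we put $\mu_k=\nu_k=\infty$.

*Lemma 3.5:* There are constants $k$ and $C_1$, depending only on $\delta$, for which the deterministic number

$$\tau_0=\min\{c_1\mu_k/4,\ m^{C_1}\mu_1\}$$

has the following property. On the events above, every minimizer of $G_{\tau_0}$ over $K$ has $q=0$.

*Proof:* Write $\tau=\tau_0$, and suppose that $y$ is a minimizer with $q(y)>0$. Since $F(y)\le G_\tau(y)\le f^*$, we have $y\in E$.

If $\tau=m^{C_1}\mu_1$ and $C_1$ is large, Lemma 2.1 and (22) give $f(R(y))<G_\tau(y)$, a contradiction.

Now let $\tau=c_1\mu_k/4$, and put $L=c_1k/16$. We are free to make $L$ large. Define

$$h=\hat y-y,\quad d_i=d_i(y),\quad w_i=r_i/d_i,\quad s=\nabla q(y)^Th,\quad\beta=\sum_iw_i(\hat d_i-d_i)^2.$$

As $y$ is an interior minimizer, $\nabla F(y)=-\tau\nabla q(y)$. So (4) gives $F(\hat y)-F(y)=\beta-\tau s$, and therefore $|\beta-\tau s|\le\Gamma$. Expanding $q(\hat y)=-\|\hat x\|^2$ about $y$ gives $s=\|h_x\|^2-\|\hat x\|^2-q(y)$. Since $\beta\ge0$, (24) yields

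$$\tau\|h_x\|^2\ge\tau\|\hat x\|^2-\Gamma\ge L-\Gamma.\tag{27}$$

On the other hand, the second-order condition at $y$ reads

$$2\tau\|h_x\|^2\le\sum_i\frac{w_i(A_ih)^2}{2d_i^2}.\tag{28}$$

By (21) and (23), the sensors outside $N'$ contribute at most $C$ to this sum, and at most $C$ to $\beta$.

For $i\in N'$, (24) gives $L/\tau\le d_i^2\le C$. Hence $w_i\le C/d_i\le C/d_i^2\le C\tau/L$. By (3),

$$(\hat d_i-d_i)^2\le|A_ih|=|s+2(x-a_i)^Th_x|\le|s|+2d_i\|h_x\|.$$

Since $r_i$ and $\|h_x\|$ are at most $C$ when $N'$ is not empty, it follows that $\beta\le C+C\tau|s|/L$. Together with $\tau|s|\le\Gamma+\beta$, this gives $\tau|s|\le C$ for large $L$. Each term of (28) with $i\in N'$ is therefore at most

$$w_is^2/d_i^2+4w_i\|h_x\|^2\le C+C\tau\|h_x\|^2/L.$$

For large $L$, (28) thus gives $\tau\|h_x\|^2\le C$. This contradicts (27). ■

### E. The Number of Convex Programs

We now prove parts (i)–(iii) of Theorem 2.1, with $k$ fixed as in Lemma 3.5. Apply Lemma 3.1 to $\tau_0$ with $\kappa=\delta/(2m)$. By Lemma 3.5, the point $y^*$ has $q(y^*)=0$, so $x^*$ solves (2).

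Let $j\ge0$ be least such that $\tau=2^j\nu_1\ge2\tau_0$. Then

$$G_\tau(y)-f^*\ge\kappa\|d(y)-d(y^*)\|^2+\tfrac12\tau q(y),\qquad y\in K.\tag{29}$$

If $j=0$, then $k_\tau=0$. Otherwise $\tau<4\tau_0\le\nu_k$ by (26), so $k_\tau<k$. In both cases $\tau\le m^C\mu_1$ and $2^j\le m^C$. The map $d$ is injective because $A$ has full column rank. Thus (17) and (29) prove (i) and (ii).

By (20), for $y\in E$,

$$\mu_1\|x-x^*\|^2\le\|\eta(y-y^*)\|^2\le C\|d(y)-d(y^*)\|^2.$$

So $G_\tau(y)-f^*\ge m^{-C}\|Q(x-x^*)\|^2$ on $E$. With $\theta^*=Q(x^*-x^\circ)$, this implies

$$V(\theta)-f^*\ge m^{-C}\|\theta-\theta^*\|^2.$$

By Lemma 2.3, a cube retained in round $l$ has $V\le f^*+2b_l$ at its center. That center is therefore within $m^C$ side lengths of $\theta^*$. Since $k_\tau\le C$, each round of Search($\tau$) involves at most $m^C$ programs.

It remains to bound the number of rounds. We have $G_\tau(y_l)\le V_l\le f^*+b_l$. Once $b_l\le m^{-C}$, (29), (19), and Lemma 2.1 give $d_i(y_l)\ge r_i/(4m)$ for all $i$. Also $\nu_1q(y_l)\le\tau q(y_l)\le2b_l$. Hence (22) gives

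$$f(R(y_l))\le f^*+m^Cb_l,\qquad\text{while}\qquad L_l\ge f^*-b_l.$$

Since $b_l\le m^C4^{-l}$, the search produces an output within $C\log(m/\omega)$ rounds. It receives one turn in every $2^{j+1}\le m^C$, which proves the bound on the number of programs. The bounds on $\tilde x$ follow from Lemma 2.3 and (29). ■

### F. Small Relative Noise

To prove (iv), let $t_1$ be so large that $\rho=t_1$ and $N'$ is empty. The symbol $o(1)$ denotes quantities that tend to zero as $\rho\to\infty$ with $\delta$ fixed, uniformly in everything else.

The fourth-moment bound used in Lemma 3.2(a) gives $\max_i|\ell_i|\le C\sqrt\rho$ w.h.p. By (21), $d_i(y)=(1+o(1))t_i$ on $\hat E$.

Repeat the proof of Lemma 3.2(b) with $\chi_i$ indicating $\varepsilon_i<-t_i/\sqrt\rho$, so that $\mathbb E\chi_i\le e^{-\rho/2}$. W.h.p. this gives $\sum_i\chi_i\eta_i(h)^2\le o(1)\|h\|_{\lambda'}^2$ for all $h$. The remaining sensors have $r_i\ge(1-o(1))t_i$ and $D_i\le(1+o(1))t_i$. Therefore, for some deterministic $\gamma=o(1)$,

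$$\nu_1\ge(1-\gamma)\mu_1-\gamma\rho^{-2}.\tag{30}$$

Take $z=z_1$ and $h_1=(v_1,\alpha_1)$ from (25). The moment bounds following (15) show that $z^T\zeta=z^T\bar\zeta+o(1)$ w.h.p. For $y\in E$,

$$\psi_i(y)-\psi_i(\hat y)=(1+o(1))(1+\varepsilon_i/t_i)\,\eta_i(y-\hat y).$$

W.h.p., $\|z\circ\varepsilon\|\le C$ and $|z^T\varepsilon|\le C$. Using (15), (19), (21), and (25), we get

$$z^T\psi(y)=\sqrt{\mu_1}\,v_1^Tx-z^T\varepsilon+z^T\bar\zeta+o(1),\qquad y\in E.$$

Suppose that $y$ is an interior minimizer of $G_\tau$ over $K$, for a deterministic $\tau\ge0$. Then $y\in E$, and $\nabla G_\tau(y)^Th_1=0$ becomes

$$z^T\varepsilon=z^T\bar\zeta+\frac{\tau\alpha_1}{2\sqrt{\mu_1}}+\Big(1-\frac{\tau}{\mu_1}\Big)\sqrt{\mu_1}\,v_1^Tx+o(1).\tag{31}$$

The left side is standard normal, and the first two terms on the right are deterministic.

If $\mu_1\rho^2\le\sqrt\gamma$, apply (31) with $\tau=0$ and $y=y^\circ$. Since $\|x^\circ\|\le8\rho$, it confines $z^T\varepsilon$ to a fixed interval of length $o(1)$. So, on the events above, the SDR fails to be tight with probability $o(1)$.

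If $\mu_1\rho^2>\sqrt\gamma$, then (30) gives $\nu_1\ge\tau:=(1-\gamma-\sqrt\gamma)\mu_1$. Equation (31) at $y^\circ$, with penalty $0$, shows that $\sqrt{\mu_1}|v_1^Tx^\circ|\le C$. By (21) and (25), the same bound holds throughout $E$. An interior minimizer of $G_\tau$ would then, by (31), confine $z^T\varepsilon$ to a fixed interval of length $o(1)$.

Thus, apart from a further event of probability $o(1)$, all minimizers of $G_\tau$ over $K$ have $q=0$. The same is then true of $G_{\nu_1}$, since $\nu_1\ge\tau$. The first turn of Procedure R-LS solves $\min_EG_{\nu_1}$, obtains $L_0=f^*$, and outputs $x^*$. This proves (iv) for a sufficiently large $\rho_\delta$. ■

## IV. Conclusion

On positive range measurements drawn from the Gaussian model, the R-LS problem is, with any prescribed probability, convex apart from a bounded number of directions. The bound does not involve the dimension, the number or arrangement of the sensors, or the noise level. The maximum likelihood estimate can then be computed and certified with polynomially many convex programs, and with two when the relative noise is small.

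The analysis is theoretical, and we have not tested the procedure numerically. It remains open whether the degree of the polynomial can be made independent of $\delta$, whether negative measurements can be allowed, and whether a similar theorem holds for the range-difference criterion of [1].

## References

[1] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Trans. Signal Process.*, vol. 56, no. 5, pp. 1770–1778, 2008.

[2] K. W. Cheung, W. K. Ma, and H. C. So, "Accurate approximation algorithm for TOA-based maximum likelihood mobile location using semidefinite programming," in *Proc. ICASSP*, 2004, vol. 2, pp. 145–148.

[3] J. J. Moré, "Generalizations of the trust region problem," *Optim. Methods Softw.*, vol. 2, pp. 189–209, 1993.

[4] A. Beck, M. Teboulle, and Z. Chikishev, "Iterative minimization schemes for solving the single source localization problem," *SIAM J. Optim.*, vol. 19, pp. 1397–1416, 2008.

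[5] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey, "A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem," *J. Global Optim.*, vol. 69, pp. 889–909, 2017.

[6] P. Oğuz-Ekim, J. Gomes, J. Xavier, M. Stošić, and P. Oliveira, "Approximate maximum likelihood source localization from range measurements through convex relaxation," arXiv:1111.6755.

[7] Y.-M. Pun and A. M.-C. So, "Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements," arXiv:2112.11045.

[8] Y.-M. Pun and A. M.-C. So, "Global strong convexity and characterization of critical points of time-of-arrival-based source localization," *Comput. Geom.*, 2024.

[9] G. Zeng, B. Mu, J. Chen, Z. Shi, and J. Wu, "Global and asymptotically efficient localization from range measurements," arXiv:2203.16951.

[10] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, "Single-source localization as an eigenvalue problem," arXiv:2502.18135.

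[11] F. Dümbgen, C. Holmes, and T. D. Barfoot, "Safe and smooth: Certified continuous-time range-only localization," arXiv:2209.04266.

[12] A. Ghosh, P. W. Goldberg, and A. Hollender, "Computing equilibrium points of electrostatic potentials," arXiv:2512.03249.

[13] A. Agarwal, J. M. Phillips, and S. Venkatasubramanian, "A unified algorithmic framework for multi-dimensional scaling," arXiv:1003.0529.

[14] H. A. Le Thi, T. Pham Dinh, and L. D. Muu, "Exact penalty in d.c. programming," *Vietnam J. Math.*, vol. 27, pp. 169–178, 1999.

[15] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, pp. 279–311, 1992.

[16] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.*, vol. 49, pp. 371–418, 2007.

[17] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semi-algebraic optimization," arXiv:1504.07694.

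[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[19] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, pp. 855–881, 2006.
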